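\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\Bad}{\mathsf{Bad}}

\begin{document}

\begin{center}
{\LARGE Adaptive projections for convex membership problems:\\[3pt]
tight round bounds down to half the dimension}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An unknown compact convex set lies in the unit ball around $p\in\R^m$, and either contains $p$ or is at distance at least $\eps$ from it. A randomized algorithm must decide which, by inspecting images of the set under linear maps to $\R^{m-q}$. It may request polynomially many images per round, and computation is free. For $q\le m/2$ and $\eps=m^{-a}$ with fixed $a\ge1$, we prove that the optimal number of rounds is
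\[
1+\min\{(q^2/m)^{1/3},\,q^{1/4}\},
\]
up to polylogarithmic factors. Moreover, $\sqrt m/500$ dimensions can be discarded using a total number of projections that depends only on $\eps$ and is nearly logarithmic in $1/\eps$.
\end{abstract}

\section{Introduction}

Dimension reduction replaces a large problem by smaller ones from which its answer can be recovered. Vu, Poirion and Liberti \cite{VPL15} proposed to apply it to the Euclidean Set Membership Problem, which asks whether a point $p$ belongs to a set $X\subseteq\R^m$. They draw a random linear map $T:\R^m\to\R^k$ and ask instead whether $T(p)\in T(X)$. For a linear or conic feasibility problem, this means aggregating $m$ equations into $k$.

One projection works when $X$ is small in a suitable sense. A general convex set is not small, and it is natural to solve several projected problems, using the earlier ones to choose the later ones. In this paper we ask how much such a strategy can achieve.
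\begin{quote}
{\sc Adaptive Projected Membership Problem} (APMP). Given $p\in\R^m$, $1\le k<m$ and $0<\eps\le\frac12$. An unknown nonempty compact convex set $X$ lies in the unit ball around $p$, and either $p\in X$ or $\dist(p,X)\ge\eps$. In each \emph{round}, the algorithm submits linear maps $T:\R^m\to\R^k$ and receives the sets $T(X)$. Decide whether $p\in X$, with error probability at most $\frac13$.
\end{quote}
We count rounds and projections, in the worst case, and do not count arithmetic. The algorithm receives all of $T(X)$, so a lower bound applies to whatever one might compute from the projected sets.

\subsection{Previous results}

It is shown in \cite{VPL15} that one Gaussian row almost surely preserves non-membership in a countable set, and that $O(\log\lambda_X)$ rows suffice for a set with doubling constant $\lambda_X$. For a convex set with nonempty interior, $\log\lambda_X$ has order $m$. The guarantees for polytopes and cones in \cite{VPL18} need a number of rows polynomial in the inverse of a separation parameter. The behaviour of a single Gaussian projection of a convex set is understood through Gordon's theorem \cite{Gordon} and its converse \cite{ALMT}: the threshold for $k$ is the statistical dimension of the cone generated by $X-p$, which tends to $m-\frac12$ as this cone approaches a halfspace.

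For $k=1$, the APMP is a convex minimization problem with access to function values. Polynomially many values in $m$ and $\log(1/\eps)$ suffice \cite{Protasov}; see \cite{Kerger} for a recent lower bound in the value model. Rounds of polynomially many point queries were introduced by Nemirovski \cite{Nem}, and Bubeck et al.\ \cite{BJLLS} proved a lower bound of nearly $\sqrt m$ rounds in that model. Its proof uses the fact that a query point is almost orthogonal to a hidden random direction, which fails for a large subspace. Random subspace methods for smooth regularized problems are analyzed in \cite{LP}. We know of no published tight bounds for the APMP with large $k$.

\subsection{New results}

Throughout, $q=m-k$ is the number of discarded dimensions.

\begin{thm}\label{t:main}
Let $\varrho=1+\min\{(q^2/m)^{1/3},q^{1/4}\}$. There are universal constants $c,C>0$ such that the following holds.
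\begin{enumerate}
\item[(i)] If $\eps\le1/m$, every algorithm for the APMP with at most $J$ projections per round needs at least $c\varrho/(\log mJ)^{1/3}$ rounds.
\item[(ii)] If $k\ge m/2$, the APMP can be solved in $O(\varrho\log^C\frac m\eps)$ rounds of $O(\sqrt m\log\frac m\eps)$ projections. If also $q\le\sqrt m/500$ or $q\ge m^{4/5}$, one projection per round suffices.
\end{enumerate}
\end{thm}

For $\eps=m^{-a}$ with fixed $a\ge1$, there are thus three regimes, up to polylogarithmic factors:
\[
\begin{array}{c|c|c|c}
\text{discarded dimensions}& q\le\sqrt m&\sqrt m\le q\le m^{4/5}& m^{4/5}\le q\le m/2\\ \hline
\text{rounds}&1&(q^2/m)^{1/3}&q^{1/4}
\end{array}
\]
In particular, $\sqrt m$ is the limit of cheap dimension reduction for general convex membership. For any fixed $\gamma>0$, discarding $m^{1/2+\gamma}$ or more dimensions requires a power of $m$ many projections, however they are chosen. We do not determine the total number of projections in the middle regime, or the number of rounds when $k$ is polynomially smaller than $m$.

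Part (i) is proved in Section~\ref{s:lower}. It uses Nemirovski's chain of linear functions \cite{Nem} behind a wall, as in \cite{BJLLS}. Our wall is a norm built on a random tree, in the spirit of Gluskin's random polytopes \cite{Gluskin}, and it shields the chain from entire subspaces. Part (ii) combines Theorems~\ref{t:sqrt}, \ref{t:mid} and~\ref{t:large}. The last two borrow from level methods \cite{Lan}, randomized smoothing \cite{DBW}, acceleration from local information \cite{BJLLS,Ball}, and the analysis of the Steiner point in \cite{BKLLS}. Their main difficulty is to renew the smoothing noise without increasing the objective.

We use the following conventions. We take $p=0$, and write $|\cdot|$ for the Euclidean norm, $\B$ for its unit ball, and $g$ for a standard Gaussian vector. The letters $c,C$ denote universal constants which may change from line to line. The support function $h(y)=\max_{x\in X}\langle x,y\rangle$ is convex and $1$-Lipschitz. In the \emph{feasible} case $h\ge0$, and in the \emph{infeasible} case $h(u)\le-\eps$ for some unit vector $u$. Knowing $T(X)$ is equivalent to knowing $h$ on the row space of $T$. In particular, one projection reveals $h$ on any chosen affine subspace of codimension at least $q+1$.

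The \emph{L\"owner ellipsoid} of a convex body in $\R^m$ is the enclosing ellipsoid of least volume. By John's theorem \cite[Ch.~2]{AGM}, if this ellipsoid is $\B$, then the unit vectors of the body carry a probability measure with mean $0$ and covariance $I/m$. We call it, and its image under a change of coordinates, a \emph{John measure}.

\section{Sets which need many rounds}\label{s:lower}

Consider the rooted tree of depth $N$ in which each non-leaf node has $M$ children. We attach a vector $u_\nu\in\R^n$ to each non-root node $\nu$. A \emph{branch} is a root-to-leaf path without the root, and a \emph{segment} is a set of consecutive nodes of a branch, possibly empty. We identify a segment with the sum of its vectors.

\begin{lem}\label{l:tree}
There is a universal $c_1>0$ with the following property. Let $1\le r\le n$, $M\ge\max\{2,n^4\}$ and $N\ge1$ satisfy
\begin{equation}\label{e:N}
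\sqrt{\log M}\,\Big(\frac{N^2}{\sqrt r}+\frac{N^{3/2}\sqrt n}{r}\Big)\le c_1 .
\end{equation}
Then there are vectors $u_\nu$ with $|u_\nu|\le2$ and a norm with $\|x\|\le\sqrt n\,|x|$ such that:
\begin{enumerate}
\item[(a)] every branch $z$ satisfies $\|z\|\le1$, $|z|\le2\sqrt N$, and $\langle u_\nu,z\rangle\ge\frac12$ for all its nodes $\nu$;
\item[(b)] for every subspace $E$ of codimension at least $r$ and every non-leaf node, all but at most $4n^2$ of its children $\nu$ satisfy
\begin{equation}\label{e:hidden}
|\langle u_\nu,x\rangle|\le\frac{\|x\|}{20N}\qquad\text{for all }x\in E.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Draw the $u_\nu$ independently from $\mathcal N(0,I/n)$. Let the unit ball of $\|\cdot\|$ be the convex hull of $\B/\sqrt n$, the branches and their negatives. There are at most $M^{2N}$ segments, and \eqref{e:N} gives $N\log M\le c_1^2r$; in particular $n$ is large. By Gaussian tail bounds, with probability at least $\frac12$ we have, for all nodes $\nu$ and segments $z$,
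\begin{equation}\label{e:global}
\tfrac34\le|u_\nu|^2\le4,\qquad |z|\le2\sqrt N,\qquad
|\langle u_\nu,z\rangle|\le CN\sqrt{\tfrac{\log M}{n}}\ \text{ if }\nu\notin z .
\end{equation}
For small $c_1$ this implies (a), since a branch consists of $\nu$ and two segments avoiding $\nu$.

For (b), first fix an orthogonal projection $P$ of rank $r$ and a non-leaf node. Let $\mathcal Z$ be the family of segments containing no child of this node. Call $z\in\mathcal Z$ \emph{heavy} if $|Pz|^2>5Nr/n$, and \emph{light} otherwise. A segment is heavy with probability at most $\Prob(\chi^2_r>5r)\le e^{-r}$, and disjoint segments are independent. Put $b=2n^2$. The probability that there are $b$ disjoint heavy segments is at most $(M^{2N}e^{-r})^b\le M^{-b}$.

Condition on all vectors except those of the children. Suppose that there are no $b$ disjoint heavy segments, and that $|z|\le2\sqrt N$ on $\mathcal Z$. Mark the nodes of a maximal disjoint family of heavy segments. At most $bN\le M$ nodes are marked, and members of $\mathcal Z$ without marked nodes are light. Split any $z\in\mathcal Z$ before its first and after its last marked node. This writes $z$ as a sum of at most two light segments and at most one segment from a list of size $M^2$. Set
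\[
\beta=C\sqrt{\frac{\log M}{n}}\,\Big(\sqrt N+N\sqrt{\frac rn}\Big).
\]
For the vector $u$ of a child, $\langle Pu,z\rangle$ is Gaussian with variance $|Pz|^2/n$. A union bound over the light segments and over the list shows that the first of the conditions
\begin{equation}\label{e:child}
\max_{z\in\mathcal Z}|\langle Pu,z\rangle|\le\beta,\qquad
|Pu|^2\ge\frac r{2n},\qquad
|\langle Pu,u'\rangle|\le\beta|u'|\ \text{ for all siblings }u'
\end{equation}
fails with probability at most $M^{-3}$. The same bound holds for the other two, even conditionally on the siblings.

Expose the children in order, checking the third condition only against earlier siblings. Each child fails with conditional probability at most $M^{-2}$, so $b$ of them fail with probability at most $\binom MbM^{-2b}\le M^{-b}$. The same holds in the reverse order. Hence the probability that \eqref{e:global} holds and more than $2b$ children violate \eqref{e:child} is at most $3M^{-b}$.

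The projections of rank $r$ have an $n^{-3}$-net in operator norm of size at most $(3n^3)^{n^2}\le M^{n^2}$, and there are at most $M^N$ non-leaf nodes. By the union bound, we can fix vectors satisfying \eqref{e:global} for which the above count holds at every node and every point of the net. It then holds for every $P$, with $2\beta$ and $r/(3n)$ in place of $\beta$ and $r/(2n)$.

Given $E$, choose $P$ vanishing on $E$. For a child $u$ satisfying these conditions, put
\[
\psi=u-\frac{|u|^2}{|Pu|^2}\,Pu .
\]
Then $\langle\psi,u\rangle=0$, and $\langle\psi,x\rangle=\langle u,x\rangle$ on $E$. A branch $z$ consists of at most two members of $\mathcal Z$ and at most one child of the given node. Therefore
\[
|\langle\psi,z\rangle|\le CN\sqrt{\frac{\log M}n}+\frac{Cn\beta}{r}\le\frac{Cc_1}{N}.
\]
Also $|\psi|/\sqrt n\le C/\sqrt r\le Cc_1/N$. For small $c_1$ the dual norm of $\psi$ is thus at most $1/(20N)$, which gives \eqref{e:hidden}.
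\end{proof}

The hard instance hides one branch, of which each round reveals at most one more node.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Take $n=m-1$, $r=q-1$, $M=40Jm^4$ and $N=\lfloor c(\varrho-1)/(\log M)^{1/3}\rfloor$. One round is always needed, so we may assume $N\ge1$. For small $c$, the numbers $q$ and $m$ are then large and \eqref{e:N} holds. Fix a tree as in Lemma~\ref{l:tree}, and let $a_1,\dots,a_N$ be the vectors of a uniformly random branch $z$. On $\R\times\R^n$ define
\[
\ell_0(t,x)=\|x\|-5Nt,\qquad
\ell_j(t,x)=(N+1-j)t-\langle a_j,x\rangle\quad(1\le j\le N),\qquad \ell_{N+1}=0,
\]
and $h_j=\max\{\ell_0,\dots,\ell_j\}$. These functions are sublinear and $2\sqrt n$-Lipschitz. So $h_N/(2\sqrt n)$ and $h_{N+1}/(2\sqrt n)$ are the support functions of compact convex sets $X,X'\subseteq\B$, and $0\in X'$. By (a), $h_N(1,4Nz)\le-N$ and $|(1,4Nz)|\le9N^{3/2}$. Hence
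\[
\dist(0,X)\ge\frac1{18\sqrt{Nn}}\ge\frac1m .
\]

Fix a deterministic algorithm with $N$ rounds, and simulate it by answering round $j$ according to $h_j/(2\sqrt n)$. The queries of round $j$ then depend only on the first $j-1$ nodes of the branch. The image in $\R^n$ of each queried row space has codimension at least $r$. By (b), with probability at least $1-4n^2N^2J/M\ge0.9$, for every $j$ the vectors $a_j,\dots,a_N$ satisfy \eqref{e:hidden} for all queries of round $j$.

Assume this event. Let $(t,x)$ lie in a subspace queried in round $j$, and let $j<l\le N+1$. If $\|x\|\le10Nt$, then
\[
\ell_j-\ell_l\ge t-\frac{\|x\|}{10N}\ge0 .
\]
Otherwise $\ell_0\ge\|x\|/2$, while $\ell_l\le\|x\|/10+\|x\|/20$. In both cases $h_j=h_N=h_{N+1}$ at $(t,x)$. So the runs on $X$ and on $X'$ both coincide with the simulation. On a fair choice between $X$ and $X'$, the algorithm is therefore correct with probability at most $0.55$. By averaging, the same holds for randomized algorithms.
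\end{proof}

\section{Discarding fewer than $\sqrt m$ dimensions}\label{s:sqrt}

In this range a suitable random subspace passes close to any given point of a convex body, in the geometry of that body.

\begin{lem}\label{l:john}
Let $1\le q\le\sqrt m/500$ and let $P\subseteq\R^m$ be a convex body. There is a random affine subspace of codimension $q+1$ which, for each fixed $u\in2P-P$, meets $\frac34u+\frac14P$ with probability at least $\frac12$.
\end{lem}

\begin{proof}
Assume that the L\"owner ellipsoid of $P$ is $\B$, so that $|u|\le3$. Draw $s=2(q+1)$ pairs $(a_i,a_i')$ of independent points from a John measure. Each point $a$ satisfies $\E|\langle a,x\rangle|\le|x|/\sqrt m$ for all $x$. Call a pair \emph{good} if, for each of its two points, the absolute inner products with the other $2s-1$ points sum to at most $\frac12$. By Markov's inequality a pair fails to be good with probability at most $8s/\sqrt m$. So there are $q+1$ good pairs except with probability $16s/\sqrt m$; if there are not, output any subspace.

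Define $\Phi x=(\langle a_i-a_i',x\rangle)_i$, where $i$ runs over $q+1$ good pairs. Then $\Phi a_i$ and $\Phi a_i'$ are within $\ell_1$-distance $\frac12$ of $e_i$ and $-e_i$. Hence the support function of $\Phi(P)$ is at least $\frac12\|\cdot\|_\infty$, which means that $\Phi(P)$ contains the $\ell_1$-ball of radius $\frac12$. In particular $\ker\Phi$ has codimension $q+1$.

By Markov's inequality again, $\|\Phi u\|_1\le\frac16$ except with probability $36s/\sqrt m$. In that case $\Phi a=-3\Phi u$ for some $a\in P$, so $\frac34u+\frac14a\in\ker\Phi$. The total failure probability is at most $52s/\sqrt m\le\frac12$.
\end{proof}

\begin{thm}\label{t:sqrt}
Let $q\le\sqrt m/500$ and $l=\lceil\log_2(4/\eps)\rceil$. The APMP can be solved with $l\lceil\log_2 3l\rceil$ projections in total.
\end{thm}

\begin{proof}
We maintain a convex body $P\subseteq\B$ and a number $t$ with $h+\eps\le t$ on $P$, starting from $P=\B$ and $t=2$. In one step, query $\lceil\log_23l\rceil$ independent subspaces from Lemma~\ref{l:john}. Let $Y$ be the convex hull of their points in $\B$ at which $h+\eps\le t/4$. If $Y$ is empty, answer ``feasible''. Otherwise replace $t$ by $t/2$ and $P$ by
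\[
P'=\conv\big(Y\cup(\tfrac23Y+\tfrac13P)\big).
\]
By convexity, $h+\eps\le t/2$ on $P'$. After $l$ steps we have $h<0$ on $P$, and we correctly answer ``infeasible''.

Now suppose that $h(u)\le-\eps$ with $|u|=1$. Initially $u\in2P-P$. If this holds before a step, then except with probability $1/(3l)$ some queried subspace contains a point $z=\frac34u+\frac14a$ with $a\in P$. This point belongs to $Y$, and $u=2z-(\frac23z+\frac13a)\in2P'-P'$. So all $l$ steps are completed with probability at least $\frac23$.
\end{proof}

\section{Cuts from Gaussian subspaces}\label{s:cuts}

This section contains the tools shared by the two remaining algorithms. We need two facts on Gaussian measure. If $g,g'$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then hypercontractivity \cite[Ch.~11]{OD} gives
\begin{equation}\label{e:hyper}
\Prob(g\in A,\ g'\in A)\le\Prob(g\in A)^{2/(1+\rho)} .
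\end{equation}
For $\sigma>0$ and $0<\kappa<1$, H\"older's inequality applied to the likelihood ratio gives
\begin{equation}\label{e:shift}
\Prob(\sigma g+\theta\in A)\le e^{|\theta|^2/(2\kappa\sigma^2)}\,\Prob(\sigma g\in A)^{1-\kappa}.
\end{equation}

\begin{lem}\label{l:hit}
Let $c_0=10^{-5}$. Let $A\subseteq\R^n$ be open, with $\Prob(\sigma g\in A)\ge e^{-c_0d}$ for some $\sigma>0$. Then the span of $d$ independent standard Gaussian vectors $g_1,\dots,g_d$ meets $A$ with probability at least $1-e^{-c_0d}$.
\end{lem}

\begin{proof}
Let $A_j=\{ta:t\ne0,\,a\in A\}+\mathsf{span}(g_1,\dots,g_j)$, and let $p_j$ be its standard Gaussian measure. Then $p_0\ge e^{-c_0d}$ and $p_j$ is nondecreasing.

Condition on $g_1,\dots,g_j$ and suppose $p_j\le\frac12$. Put $s^2=1/(2\log(1/p_j))<1$, $\rho=\sqrt{1-s^2}$, and
\[
Y=\Prob\big(g\notin A_j,\ \rho g+sg_{j+1}\in A_j\ \big|\ g_{j+1}\big).
\]
Since $A_j$ is invariant under nonzero scalings, $p_{j+1}\ge p_j+Y$. Using \eqref{e:hyper} with correlations $\rho$ and $s^2$, we get
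\[
\E Y\ge p_j-p_j^{2/(1+\rho)}\ge(1-e^{-1/8})p_j\ge\frac{p_j}9,
\qquad
\E Y^2\le p_j^{2/(1+s^2)}\le e\,p_j^2 .
\]
By the Paley--Zygmund inequality, $p_{j+1}\ge\frac{19}{18}p_j$ with probability at least $\frac1{900}$. Call this a success of the first kind. If $p_j>\frac12$, call the event $g_{j+1}\in A_j$ a success of the second kind. It has probability more than $\frac12$, and it implies that the span meets $A$.

By Chernoff's bound there are more than $d/1800$ successes with probability at least $1-e^{-d/7200}$. At most $19c_0d<d/1800$ of them are of the first kind.
\end{proof}

From now on, $f:\R^D\to\R$ is convex and $1$-Lipschitz with $f(0)\le0$. Either $f\ge0$ (the feasible case), or $f(u)\le-\eps$ for some $u\in\B$. In the latter case the set
\[
G=\{v\in2\B: f(v)\le-\eps/2\}
\]
contains a ball of radius $\eps/2$. We put $F=f+\eps/4$, so that $F\ge\eps/4$ in the feasible case.

Both algorithms shrink a compact convex set $L$, initially $2\B$. To \emph{cut along} an affine subspace $E$ is to keep only those $v\in L$ for which
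\[
f_z(v):=f(z)+\langle\nabla f(z),v-z\rangle\le-\eps/2
\]
at every $z\in E$ where $f$ is differentiable. This never removes a point of $G$. A convex function is differentiable exactly where its partial derivatives along a basis exist \cite[Thm.~25.2]{Rock}. So the cut can be computed from the restrictions of $f$ to subspaces $E+H_i$ whose directions together span $\R^D$.

Let $\pi:\R^D\to\R^n$ be linear and onto, and let $1\le d\le n$. A \emph{probe at $y$} cuts along $\lceil C(D/d)\log(D/\eps)\rceil$ subspaces $y+\pi^{-1}(E_i)$, where the $E_i$ are independent spans of $d$ Gaussian vectors. It takes one round.

A point which survives a probe is a direction of descent from almost everywhere near $y$, including points outside the queried subspaces. To state this, let $\Bad_\eta(v)$ be the open set of points $z$ which can be written as $z=(1-\alpha)z'+\alpha v$ with $0<\alpha<1$ and
\[
f(z)>(1-\alpha)f(z')-\alpha\eta .
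\]

\begin{lem}\label{l:probe}
With probability at least $1-D^{-3}$, a probe at $y$ is \emph{reliable}, in the sense that every $v$ remaining in $L$ satisfies
\[
\Prob\big(\sigma g\in\pi(\Bad_{\eps/4}(v)-y)\big)\le e^{-c_0d}\qquad\text{for all }\sigma>0 .
\]
\end{lem}

\begin{proof}
Take an $\eps/8$-net of $2\B$ of size at most $(33/\eps)^D$. Consider the net points $v_0$ for which $\pi(\Bad_{3\eps/8}(v_0)-y)$ satisfies the hypothesis of Lemma~\ref{l:hit}. With probability at least $1-D^{-3}$, for each of them some subspace of the probe meets $\Bad_{3\eps/8}(v_0)$. A Gaussian point of such a random subspace has a density in $\R^D$, and $f$ is differentiable almost everywhere. By Fubini's theorem, the differentiability points are almost surely dense in each subspace.

Suppose that $v\in2\B$ violates the stated bound, and let $v_0$ be a net point within $\eps/8$ of $v$. Since $f$ is $1$-Lipschitz, $\Bad_{\eps/4}(v)\subseteq\Bad_{3\eps/8}(v_0)$. So the probe contains a differentiability point $z=(1-\alpha)z'+\alpha v_0$ with $f(z)>(1-\alpha)f(z')-3\alpha\eps/8$. On the other hand,
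\[
f(z)=(1-\alpha)f_z(z')+\alpha f_z(v_0)\le(1-\alpha)f(z')+\alpha f_z(v_0).
\]
Hence $f_z(v_0)>-3\eps/8$ and $f_z(v)>-\eps/2$, so $v$ is removed.
\end{proof}

Each algorithm specifies a compact convex set $S(L)$, monotone in $L$, and a rule for selecting a point of it. A \emph{block} has a map $\pi$, a center $x$, and parameters $N,N_0,\Delta$. It produces points $v_1,\dots,v_N$ as follows. Suppose $v_1,\dots,v_{j-1}$ have been accepted and $v$ is the currently selected point. Probe at
\[
y=\frac{N_0x+v_1+\dots+v_{j-1}+v}{N_0+j},
\]
and select a new point $v'\in S(L)$. If $|\pi(v'-v)|\le\Delta$, the step is \emph{accepted}, and we record $v_j=v'$, $y_j=y$ and $L_j=L$. Otherwise it is \emph{rejected}. In both cases $v'$ replaces $v$.

\begin{lem}\label{l:block}
Fix a completed block whose probes are reliable, and points $V_j\in L_j$. There are vectors $\theta_j\in\R^n$ and open sets $A_j\subseteq\R^n$ with
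\[
|\theta_j|\le\frac1{N_0}\Big(\Delta+\Big|\sum_{i\le j}\pi(V_i-v_i)\Big|\Big),
\qquad \sup_{\sigma>0}\Prob(\sigma g\in A_j)\le e^{-c_0d},
\]
such that every $Z$ with $\pi(Z-x)+\theta_j\notin A_j$ for all $j\le N$ satisfies
\begin{equation}\label{e:descent}
F\Big(\frac{N_0Z+V_1+\dots+V_N}{N_0+N}\Big)\le\frac{N_0}{N_0+N}\,F(Z).
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde v_j$ be the point selected just before $v_j$. Put
\[
\theta_j=\frac1{N_0}\,\pi\Big(v_j-\tilde v_j+\sum_{i\le j}(V_i-v_i)\Big),\qquad
A_j=\frac{N_0+j}{N_0}\,\pi\big(\Bad_{\eps/4}(V_j)-y_j\big).
\]
The two bounds follow from acceptance and reliability. The points $Z_j=(N_0Z+V_1+\dots+V_j)/(N_0+j)$ satisfy $\pi(Z_j-y_j)=\frac{N_0}{N_0+j}(\pi(Z-x)+\theta_j)$, so $Z_j\notin\Bad_{\eps/4}(V_j)$. Since $Z_j=(1-\alpha)Z_{j-1}+\alpha V_j$ with $\alpha=1/(N_0+j)$, we get $F(Z_j)\le(1-\alpha)F(Z_{j-1})$. Chaining these inequalities gives \eqref{e:descent}.
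\end{proof}

A \emph{phase} starts with an affine change of coordinates and consists of a prescribed number of blocks. The two lemmas remain valid, since the change of coordinates can be absorbed into $\pi$. The phase is \emph{interrupted} as soon as $S(L)$ is empty, and the next phase starts from the current $L$. If a phase is completed, we answer ``infeasible''. If a prescribed number of phases are all interrupted, or $L$ ever has volume zero, we answer ``feasible''.

\section{Discarding at most $m^{4/5}$ dimensions}\label{s:mid}

Here $f=h$ and $D=m$. We smooth along $O(q)$ long chords of $L$, chosen at random so that a given point is barely correlated with them.

Call a probability measure on $\B$ \emph{spread} if the eigenvalues $\lambda_i$ of its covariance satisfy $\sum_i\min\{\lambda_i,1/m\}\ge\frac18$. For $L\subseteq\B$, let $S(L)$ be the set of means of spread measures on $L$.

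\begin{lem}\label{l:spread}
Let $L\subseteq\B$ be a convex body. Then $S(L)$ is compact and convex. If it is empty, the L\"owner ellipsoid of $L$ has volume at most $2^{-m}\vol(\B)$.
\end{lem}

\begin{proof}
The sum above is a continuous, concave and monotone function of the covariance matrix, and the covariance of a mixture dominates the mixture of the covariances. So the spread measures on $L$ form a weakly compact convex set, which gives the first claim.

Let $\sqrt{t_i}$ be the semi-axes of the L\"owner ellipsoid. A John measure of $L$ has covariance eigenvalues $t_i/m$, and their sum is at most $1$ because $L\subseteq\B$. If it is not spread, then $\min\{t_i,1\}$ has average below $\frac18$, while $\max\{t_i,1\}$ has average at most $2$. The AM--GM inequality gives $\prod_it_i\le4^{-m}$.
\end{proof}

Let $N\le q$, and let $s$ be the least multiple of $N$ with $s\ge40000q$. A \emph{sample} from spread measures $\mu_1,\dots,\mu_N$ is obtained as follows. Split $\{1,\dots,s\}$ into equal groups $I_1,\dots,I_N$. For $i\in I_j$, draw independent points $a_i,a_i'$ from $\mu_j$ and put
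\[
w_i=a_i-a_i',\qquad\phi_i=H_jw_i .
\]
Here $H_j$ is obtained from the covariance $\Sigma_j$ of $\mu_j$ by replacing each eigenvalue $\lambda$ with $1/\max\{1,m\lambda\}$. Let $W$ have columns $w_i$, and let $\Phi$ have rows $\phi_i$.

\begin{lem}\label{l:sample}
For each $v\in\B$ we have $\E|\Phi v|^2\le2s/m$. With probability at least $1-e^{-s/512}-8s/m$, there is a linear map $\pi:\R^m\to\R^{8q}$ such that $\pi W$ has orthonormal rows and $|\pi v|\le16|\Phi v|$ for all $v$.
\end{lem}

\begin{proof}
The first claim follows from $\E\phi_i\phi_i^\top=2H_j\Sigma_jH_j\preceq2I/m$.

The diagonal entries of $\Phi W$ are independent, lie in $[0,4]$, and have means $2\,\mathsf{tr}(H_j\Sigma_j)\ge\frac14$. Each off-diagonal entry has second moment at most $8/m$. By the inequalities of Hoeffding and Markov, with the stated probability $\mathsf{tr}(\Phi W)\ge s/8$ and $\|\Phi W\|_F^2\le17s$. The singular values which are at least $\frac1{16}$ then sum to at least $s/16$. By the Cauchy--Schwarz inequality there are at least $s/4352\ge8q$ of them. Choose $8q$ such values $d_i$, with left singular vectors $e_i$, and let $\pi$ have rows $d_i^{-1}e_i^\top\Phi$.
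\end{proof}

\begin{thm}\label{t:mid}
If $q\le m^{4/5}$, the APMP can be solved in $O\big((1+(q^2/m)^{1/3})\log^C\frac m\eps\big)$ rounds of $O(\sqrt m\log\frac m\eps)$ projections.
\end{thm}

\begin{proof}
Let $\Lambda=\lceil C_1\log(m/\eps)\rceil$ with $C_1$ large. Implied constants below do not depend on $C_1$. If $m<\Lambda^{60}$ we use function values \cite{Protasov}, so assume $m\ge\Lambda^{60}$. Increasing $q$ if necessary, assume also $q\ge\sqrt m$. Set
\[
n=8q,\quad d=4q,\quad N_0=N=\lceil\Lambda^3(q^2/m)^{1/3}\rceil,\quad
R=\Lambda^2\sqrt{\frac qm},\quad\Delta=\frac{32R}{\sqrt N},\quad\sigma=\frac1{4s\Lambda}.
\]
Note that $N\le q$. There are $\Lambda$ phases of $\Lambda$ blocks.

\emph{The algorithm.} At the start of a phase, make the L\"owner ellipsoid of $L$ equal to $\B$. Draw a sample with all $\mu_j$ equal to a John measure, and put $x=\frac1{2s}\sum_i(a_i+a_i')$.

A block uses the matrices $W,\Phi,\pi$ of the latest sample; we abort if $\pi$ does not exist. First replace $L$ by
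\begin{equation}\label{e:cyl}
\{v\in L:|\Phi v|\le R\},
\end{equation}
and select any $v\in S(L)$. After each probe, select $v'\in S(L)$ minimizing $|\pi(v'-v)|$. When the block is completed, choose spread measures $\mu_j$ on $L_j$ with means $v_j$. Draw a new sample $(a_i,a_i')$ from them, with chord matrix $W'$. Only now draw a standard Gaussian vector $g\in\R^s$, and let the next center be
\[
x'=\frac12(x+\sigma Wg)+\frac1{4s}\sum_i(a_i+a_i').
\]

\emph{The cost.} During a block, $\pi v$ is projected successively onto nested convex subsets of $16R\B$. Comparing with a point of the last nonempty one, the Pythagorean inequality shows that the squared step lengths sum to at most $(32R)^2$. So at most $N$ steps are rejected, and there are $O(\Lambda^2N)$ probes in all.

Each subspace of a probe has codimension $4q$. Adding to it either half of its orthogonal complement gives codimension $2q\ge q+1$, so its cut costs two projections. A probe therefore costs $O((m/q)\Lambda)=O(\sqrt m\,\Lambda)$ projections. The probability of ever aborting or making an unreliable probe is $O(\Lambda^2m^{-1/5})$.

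\emph{The infeasible case.} Only \eqref{e:cyl} can remove points of $G$. By Lemma~\ref{l:sample} and Markov's inequality, each application removes a given point with probability $O(\Lambda^{-4})$. Hence, except with probability $O(\Lambda^{-2})$, half of the volume of $G$ is never removed. By Lemma~\ref{l:spread}, $\Lambda$ interrupted phases would give
\[
\vol(L)\le2^{-m\Lambda}\vol(2\B)<\tfrac12\vol(G).
\]
So some phase is completed, and the answer is correct.

\emph{The feasible case.} Condition on the run up to the last probe of a completed block with reliable probes. Let $g'$ be the Gaussian vector of the next block, which we define even if that block is never run. The new sample, $g$ and $g'$ are conditionally independent. Put
\[
V_j=\frac Ns\sum_{i\in I_j}\Big(\frac{a_i+a_i'}2+\frac{g_i'}{2\Lambda}(a_i-a_i')\Big).
\]
If $\|g'\|_\infty\le\Lambda$, then $V_j\in L_j$. The $V_j$ are independent with means $v_j$. Since $|\pi a|\le16R$ on $L_j$, we have $\sum_j\E|\pi(V_j-v_j)|^2=O(N^2R^2/q)$. By Kolmogorov's maximal inequality, except with probability $O(\Lambda^{-4})$, all partial sums of the $\pi(V_j-v_j)$ have norm at most $NR\Lambda^2/\sqrt q$. The vectors of Lemma~\ref{l:block} then satisfy
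\[
\frac{|\theta_j|}{\sigma\sqrt q}
=O\Big(\frac{\Lambda^3q}{\sqrt m\,N^{3/2}}+\Lambda^5\sqrt{\frac qm}\Big)=O(\Lambda^{-1}).
\]

Condition also on such a sample and such a $g'$, and take $Z=x+\sigma Wg$. Then $\pi(Z-x)$ has law $\mathcal N(0,\sigma^2I_n)$. By \eqref{e:shift} with $\kappa=\frac12$,
\[
\Prob\big(\pi(Z-x)+\theta_j\in A_j\big)\le e^{O(q/\Lambda^2)-2c_0q}\le e^{-c_0q}.
\]
The point on the left of \eqref{e:descent} is $x'+\sigma W'g'$. Hence, except with probability $O(\Lambda^{-4})$ in total,
\[
F(x'+\sigma W'g')\le\tfrac12F(x+\sigma Wg).
\]
In the first block of a phase, $x+\sigma Wg$ lies in the set $L$ with which the phase began whenever $\|g\|_\infty\le\Lambda$, and there $F\le3$. So, outside an event of probability $O(\Lambda^{-2})$ over the whole run, a completed phase would yield a point with $F\le3\cdot2^{-\Lambda}<\eps/4$. No such point exists, and the answer is correct.
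\end{proof}

\section{Discarding any number of dimensions}\label{s:large}

For larger $q$ we smooth in all directions, and control the selected points by the Gaussian width $\omega(S)=\E\max_{v\in S}\langle g,v\rangle$. In this section $D=n$, and $\pi$ is the identity in the coordinates of the current phase. For a parameter $\delta\in(0,1]$, we now define
\[
S(L)=\{v:\E\,\dist(v+g,L)\le\delta\sqrt n\}.
\]
This set is compact and convex, and it lies in $L+\delta\sqrt n\,\B$ by Jensen's inequality.

We use the theorem of Figiel, Tomczak-Jaegermann and Pisier \cite[Ch.~6]{AGM}: every origin-symmetric convex body in $\R^n$ has an invertible linear image $K$ with $\E\|g\|_K\cdot\omega(K)\le Cn\log2n$.

\begin{lem}\label{l:pos}
Let $\delta^2n\ge3$ and let $L\subseteq\R^n$ be a convex body. There are coordinates in which $\E\|g\|_{L-L}\le1$, $\omega(S(L))\le C\delta^{-4}n\log2n$, and $S(L')\ne\emptyset$ for every compact convex $L'\subseteq L$ with $\vol(L')\ge e^{-\delta^2n/8}\vol(L)$.
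\end{lem}

\begin{proof}
Put $\tau=\delta^2/24$. Apply the theorem to $K=L-L$, scaled so that $\E\|g\|_K=\tau^2/2$. This gives the first two claims, and $\Prob(g\in\tau^2K)\ge\frac12$.

We bound $\vol(L+\tau^2K)$ by the method of Rogers and Shephard \cite{RS}. A point of this set has the form $x=(1+\tau^2)a-\tau^2b$ with $a,b\in L$. Both $x+(\tau+\tau^2)L$ and $(1+\tau+\tau^2)L$ contain $(1+\tau^2)a+\tau L$. Integrating the volume of their intersection over $x$ gives
\[
\vol(L+\tau^2K)\le(1+\tau)^n(1+\tau+\tau^2)^n\vol(L)\le e^{\delta^2n/8}\vol(L).
\]
By Fubini's theorem, the integral of $\Prob(v+g\in L')$ over $v\in L+\tau^2K$ is at least $\frac12\vol(L')$. So some $v$ satisfies
\[
\Prob(v+g\in L')\ge\tfrac12e^{-\delta^2n/4}\ge e^{-\delta^2n/2}.
\]
By Gaussian concentration, the left side is at most $\exp\big(-\frac12(\E\,\dist(v+g,L'))^2\big)$. Hence $v\in S(L')$.
\end{proof}

The \emph{Steiner point} of a compact convex set $S$ with support function $h_S$ is $\mathsf{st}(S)=\E[h_S(g)g]=\E\nabla h_S(g)$, and it belongs to $S$. The next lemma is a variant of \cite[Lemma~3.2]{BKLLS}.

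\begin{lem}\label{l:steiner}
For nonempty compact convex sets $S'\subseteq S\subseteq\R^n$,
\[
|\mathsf{st}(S)-\mathsf{st}(S')|\le C\sqrt{\log2n}\,\big(\omega(S)-\omega(S')\big)+\omega(S)/n .
\]
\end{lem}

\begin{proof}
The function $\varphi=h_S-h_{S'}$ satisfies $0\le\varphi(g)\le\mathsf{diam}(S)|g|\le3\omega(S)|g|$. For a unit vector $u$ and $a>0$, split according to whether $\langle g,u\rangle\le a$. The Cauchy--Schwarz inequality gives
\[
\E\,\varphi(g)\langle g,u\rangle\le a\,\E\varphi+C\omega(S)\sqrt n\,e^{-a^2/8}.
\]
Take $a$ to be a large multiple of $\sqrt{\log2n}$.
\end{proof}

\begin{thm}\label{t:large}
For every $1\le k<m$, the APMP can be solved with $O\big(q^{1/4}(\frac mk\log\frac m\eps)^C\big)$ projections in total.
\end{thm}

\begin{proof}
For $k\le2$ we use \cite{Protasov}. Otherwise put $n=\min\{m,4q\}$, $d=\lfloor(n-q-1)/2\rfloor$, and
\[
f(y)=\min\{h(y,z):z\in\R^{m-n},\ |z|\le1\}\qquad(y\in\R^n).
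\]
This function satisfies the assumptions of Section~\ref{s:cuts}, and $n/d\le4m/k$. One projection reveals $f$ on an affine subspace of dimension $2d$, because $(m-n)+2d+1\le k$. So a cut along a $d$-dimensional subspace costs at most $\lceil n/d\rceil$ projections.

Let $\Lambda=\lceil C_1(n/d)\log(n/\eps)\rceil$ with $C_1$ large. As before, we may assume $n\ge\Lambda^{60}$. Set
\[
N=\lceil n^{1/4}\rceil,\quad N_0=\Lambda^2N,\quad\Delta=N\sqrt n,\quad\delta=\Lambda^{-4},\quad B=\Lambda^3 .
\]
There are $\Lambda^9$ phases of $B$ blocks.

\emph{The algorithm.} A phase starts in the coordinates of Lemma~\ref{l:pos}, with any center $x\in L$. The selected point is always $\mathsf{st}(S(L))$. After each block, the center becomes $(N_0x+v_1+\dots+v_N)/(N_0+N)$.

\emph{The cost.} At the start of a phase $\omega(S(L))=O(\Lambda^{17}n)$. By Lemma~\ref{l:steiner}, a rejected step decreases this nonnegative quantity by at least $cn^{3/4}/\Lambda$. So a phase has $O(\Lambda^{18}n^{1/4})$ probes, each costing $O(\Lambda^2)$ projections. Since $n\le4q$, this gives the stated bound. There are fewer than $n$ probes in all, so they are all reliable with probability at least $1-n^{-2}$.

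\emph{The infeasible case.} Here $G\subseteq L$ throughout. By Lemma~\ref{l:pos}, $\Lambda^9$ interrupted phases would give $\vol(L)\le e^{-\Lambda n/8}\vol(2\B)<\vol(G)$. So the answer is correct.

\emph{The feasible case.} Fix the history of a completed phase with reliable probes. It suffices to show that $F<\eps/4$ somewhere, which is a contradiction. Put
\[
\lambda=\frac{N}{N_0+N}=\frac1{\Lambda^2+1},\qquad\sigma^2=\frac1{2\Lambda^2+1},
\]
so that $(1-\lambda)^2\sigma^2+\lambda^2=\sigma^2$. Let $g_0,\dots,g_B$ be independent standard Gaussian vectors, used only in the analysis.

In block $b$, put $V_j=v_j+g_b+e_j$. Here $e_j$ is the vector from $v_j+g_b$ to its nearest point in $L_j$ if this vector has norm at most $2\delta\sqrt n$, and $e_j=0$ otherwise. Since $v_j\in S(L_j)$, Gaussian concentration gives $V_j\in L_j$ except with probability $e^{-\delta^2n/2}$. Let $\bar e_b$ be the average of the $e_j$, which is a function of $g_b$ alone. Define
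\[
\xi_0=\sigma g_0,\qquad\xi_b=(1-\lambda)\xi_{b-1}+\lambda(g_b+\bar e_b).
\]
If $x_b$ is the center after $b$ blocks, then \eqref{e:descent} with $Z=x_{b-1}+\xi_{b-1}$ reads
\begin{equation}\label{e:contract}
F(x_b+\xi_b)\le(1-\lambda)F(x_{b-1}+\xi_{b-1}).
\end{equation}

We first check that $\xi_b$ stays close to a Gaussian vector. Put $r=4\sqrt n\,\Lambda^{-5}$ and $\kappa=1/(2B)$, and note that $\lambda|\bar e_b|\le(1-\lambda)\sigma r$. We claim that for every Borel set $A$,
\[
\Prob(\xi_b\in A)\le e^{bBr^2}\,\Prob(\sigma g\in A)^{(1-\kappa)^b}.
\]
This is clear for $b=0$. Given $g_b$, the claim for $b-1$ followed by \eqref{e:shift} yields
\[
\Prob(\xi_b\in A\mid g_b)\le e^{bBr^2}\,\Prob\big((1-\lambda)\sigma g+\lambda g_b\in A\mid g_b\big)^{(1-\kappa)^b}.
\]
Averaging over $g_b$ with Jensen's inequality proves the claim. In particular, for $b\le B$,
\begin{equation}\label{e:close}
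\Prob(\xi_b\in A)\le e^{16n/\Lambda^4}\,\Prob(\sigma g\in A)^{1/2}.
\end{equation}

Now condition on a value of $g_b$ with $|g_b|\le2\sqrt n$ and $V_j\in L_j$ for all $j$. The vectors of Lemma~\ref{l:block} satisfy $|\theta_j|\le5\sqrt n/\Lambda^2\le10\sigma\sqrt n/\Lambda$, and $\xi_{b-1}$ is independent of $g_b$. By \eqref{e:close}, and by \eqref{e:shift} with $\kappa=\frac12$,
\[
\Prob(\xi_{b-1}+\theta_j\in A_j)\le e^{66n/\Lambda^2-c_0d/4}\le e^{-c_0d/8}.
\]
So \eqref{e:contract} holds for all $b\le B$, except with probability at most
\[
B\big(e^{-n/2}+Ne^{-\delta^2n/2}+Ne^{-c_0d/8}\big)<\tfrac12 .
\]
Finally, let $K=L-L$ at the start of the phase. In the original coordinates $K\subseteq4\B$, so $F(x_0+\xi_0)\le3+4\|g_0\|_K$. This is at most $19$ with probability at least $\frac34$. Hence, with positive probability,
\[
F(x_B+\xi_B)\le19(1-\lambda)^B\le19e^{-\Lambda/2}<\eps/4 . \qedhere
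\]
\end{proof}

\end{document}
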